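# Small Projection Matrices: Exact Thresholds for Modeling and Deciding Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-projection conic optimization, introduced by Bertsimas, Cory-Wright and Pauphilet, models the constraint $\mathrm{Rank}(X)\le k$ on an $n\times m$ matrix with an $n\times n$ orthogonal projection matrix. We determine how small this projection matrix can be. For real matrices with $1\le k<n\le m$, the smallest order in an exact formulation is $\lceil 2\sqrt{k(n-k)}\,\rceil$. The lower bound allows any number of continuous and integer variables, and any convex constraints definable from polynomials and exponentials. A formulation of polynomial size attains it. For integer matrices, we locate the point at which rank constraints become undecidable. We give an algorithm that decides whether a rational polyhedron contains an integer matrix with two rows and rank at most one, for any number of columns. No such algorithm exists for three rows, or for two rows under second-order cone constraints. Consequently, for $n\ge3$ and $m$ large, the smallest order in a pure integer formulation with rational data is three under linear constraints and two under second-order cone constraints.

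## 1. Introduction

A basic question about a mixed-integer formulation is how many integer variables it needs. Bertsimas, Cory-Wright and Pauphilet (2022), henceforth BCP, proposed a framework for low-rank optimization in which an orthogonal projection matrix $Y$ takes over the role of the binary variables. It rests on their Proposition 2: for $X\in\mathbb R^{n\times m}$,

$$\mathrm{Rank}(X)\le k\iff X=YX\ \text{ for some } n\times n\text{ orthogonal projection } Y \text{ with }\mathrm{tr}(Y)\le k. \tag{1}$$

All of the non-convexity then lies in $Y$, and BCP report that optimizing over $Y$ is the bottleneck of their exact method. This raises the analogous question for their framework. If auxiliary variables and convex constraints are free, how small can $Y$ be?

BCP also show that rank-constrained optimization becomes undecidable when $X$ must be integer (their Appendix A.3). Their reduction uses one row for each unknown of a Diophantine system, which raises a second question. How few rows suffice for undecidability?

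In this work, we answer both questions exactly. Both answers are governed by $k(n-k)$, the number of degrees of freedom of a rank-$k$ projection.

### 1.1. Scope of the Results

**Notation:** We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|_\sigma$ for the spectral norm, and $S^n_+$ for the positive semidefinite cone. The set of $p\times p$ orthogonal projection matrices of rank at most $r$ is $\mathcal Y_p^r$. It is a finite union of Grassmannians, and its dimension is
$$d(p,r)=\max_{0\le j\le r}\ j(p-j).$$

#### 1.1.1. Real Matrices

For $1\le k<n\le m$ and $M\in(0,\infty]$, we study the sets

$$\{X\in\mathbb R^{n\times m}:\mathrm{Rank}(X)\le k,\ \|X\|_\sigma\le M\},\qquad \{X\in S^n_+:\mathrm{Rank}(X)\le k,\ \|X\|_\sigma\le M\}. \tag{2}$$

A finite $M$ corresponds to the spectral regularizer of BCP.

Call a set *tame* if it is definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Semialgebraic sets, exponential cones and power cones are tame. Tameness is preserved by finite unions, intersections, products and projections.

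**Definition 1.** A *mixed-projection formulation* of a set $\mathcal S$ over $\mathcal Y=\mathcal Y_{p_1}^{r_1}\times\dots\times\mathcal Y_{p_L}^{r_L}$ is a tame set $\mathcal F$ such that
$$\mathcal S=\{X:\ (X,w,z,Y)\in\mathcal F\text{ for some real vector } w,\text{ integer vector } z,\text{ and } Y\in\mathcal Y\},$$
and such that $\{(X,w):(X,w,z,Y)\in\mathcal F\}$ is convex for each such $z$ and $Y$.

This covers the bilinear, big-$M$ and perspective formulations of BCP. It places no limit on the number of variables or constraints.

#### 1.1.2. Integer Matrices

For fixed $n$ and $k$, we consider the following decision problem:

$$\text{given } m \text{ and }\mathcal C\subseteq\mathbb R^{n\times m},\text{ is there an } X\in\mathcal C\cap\mathbb Z^{n\times m}\text{ with }\mathrm{Rank}(X)\le k? \tag{3}$$

In the *linear* case, $\mathcal C$ is a rational polyhedron. In the *second-order cone* case, $\mathcal C$ is a projection of a set defined by rational linear and second-order cone constraints. A bound on a linear objective is one more constraint in $\mathcal C$.

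**Definition 2.** A *pure integer formulation of order $p$* expresses a set as the image, under a rational linear map, of
$$\{W\in\mathcal C\cap\mathbb Z^{p\times q}:\ W=YW\text{ for some }Y\in\mathcal Y_p^r\}$$
for some $q$ and $r$. It is linear or second-order conic according to the type of $\mathcal C$.

### 1.2. Background and Literature Review

Our work draws on two areas: (a) formulations of rank constraints, and (b) integer optimization with multiplicative parameters.

#### 1.2.1. Formulations of Rank Constraints

*Representability:* Lubin, Vielma and Zadik (2022) proved that rank constraints have no mixed-integer convex formulation. For tame constraints, this is the case $L=0$ of our lower bound.

*Projection matrices:* Work following BCP has improved branching (Bertsimas, Cory-Wright, Lo and Pauphilet 2023) and derived compact lifted relaxations (Cory-Wright and Pauphilet 2026). Both start from the full-size projection in (1). We know of no earlier bound on the order that a formulation requires.

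*Coordinates:* Describing a rank condition by $k(n-k)$ unknown coefficients is the MinRank model of Kipnis and Shamir (1999), which assumes that a prescribed set of rows is a basis. Choosing the basis by maximal volume bounds the coefficients (Goreinov and Tyrtyshnikov 2001). We use both ideas, and show that the choice of basis costs no additional degree of freedom.

#### 1.2.2. Integer Optimization with Parameters

*One parameter:* Integer linear systems whose coefficients depend polynomially on one unknown integer are decidable (Bozga, Iosif and Lakhnech 2006; Bogart, Goodrick and Woods 2017). When feasible, they have solutions of polynomial size (Mansutti and Starchak 2025). These results do not cover two-row matrices, whose rows have an unknown *rational* ratio.

*Two parameters:* The undecidability theorem of BCP builds on Jeroslow (1973). Glivický and Pudlák (2017) and Bogart, Goodrick, Nguyen and Woods (2019) showed that two parameters can simulate further multiplications, by storing several numbers as the digits of one. Our three-row construction applies their device directly. The main work in the integer case is to prove that two rows are decidable, although they also involve two unbounded parameters.

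### 1.3. Contributions and Structure

Our contributions are twofold. First, we prove that a collection of projection matrices can model the sets (2) if and only if it has at least $k(n-k)$ degrees of freedom. Second, we prove that for $1\le k<n$ the linear case of Problem (3) is decidable if and only if $n=2$. Table 1 lists the resulting orders.

**Table 1.** Smallest order of a single projection matrix that models $\mathrm{Rank}(X)\le k$, for $1\le k<n$. Formulation (1) has order $n$.

| Matrices | Formulations allowed | Smallest order |
|---|---|---|
| Real, $n\le m$ | Definition 1 | $\lceil2\sqrt{k(n-k)}\,\rceil$ |
| Integer, $n\ge3$, $m$ large | Definition 2, linear | $3$ |
| Integer, $n\ge3$, $m$ large | Definition 2, second-order conic | $2$ |

Section 2 treats real matrices. Section 3 states the integer thresholds and proves undecidability. Section 4 develops the algorithm for two rows. Appendix A contains two deferred proofs, and Appendix B states the published results that we use as Facts 1–8.

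## 2. From Rank to Dimension: The Threshold for Real Matrices

In this section, we show that the ability of projection matrices to model (2) depends only on their total dimension.

**Theorem 1.** *Let $\mathcal S$ be either set in (2). Then $\mathcal S$ has a mixed-projection formulation over $\mathcal Y_{p_1}^{r_1}\times\dots\times\mathcal Y_{p_L}^{r_L}$ if and only if*
$$\sum_{i=1}^L d(p_i,r_i)\ \ge\ k(n-k). \tag{4}$$
*When (4) holds, there is a formulation without integer variables. It consists of the convex constraints in (2), rational linear constraints, and equations $W_i=Y_iW_i$, where the matrices $W_i$ have $O(n^2m)$ columns in total.*

**Corollary 1.** *For the sets (2) and formulations as in Definition 1:*

1. *The smallest order of a single projection matrix is $\lceil2\sqrt{k(n-k)}\,\rceil$. The order $n$ used in (1) is optimal if and only if $(n-2k)^2<2n-1$.*
2. *The smallest number of $2\times2$ projection matrices is $k(n-k)$.*

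*Moreover, for $2\le n\le m$, the epigraph of the rank function on $\mathbb R^{n\times m}$ requires a single projection matrix to have order $n$.*

*Proof of Corollary 1.* We have $\max_r d(p,r)=\lfloor p^2/4\rfloor$ and $d(2,1)=1$. Also, $4k(n-k)=n^2-(n-2k)^2$ exceeds $(n-1)^2$ exactly when $(n-2k)^2<2n-1$. For the last claim, fixing the epigraph variable at $\lfloor n/2\rfloor$ gives $\lfloor p^2/4\rfloor\ge\lfloor n^2/4\rfloor$, so $p\ge n$. ∎

Thus the order used by BCP is optimal when rank is penalized, but not when it is bounded by a small $k$. For their largest instances, with $n=600$ and $k=5$, the smallest order is $110$.

### 2.1. A Lower Bound

*Proof of necessity in Theorem 1.* We first bound the dimension of a nonempty convex subset $\mathcal K$ of $\mathcal S$.

In the rectangular case, all minors of order $k+1$ vanish on $\mathcal K$. Since $\mathcal K$ has nonempty relative interior, they vanish on its affine hull. By homogeneity and continuity, they vanish on its linear span. Fact 1 gives $\dim\mathcal K\le e:=km$.

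In the semidefinite case, let $X_0\in\mathcal K$ have maximal rank. For $X\in\mathcal K$, the range of $(X+X_0)/2$ is the sum of the two ranges. Hence the range of $X$ lies in that of $X_0$, and $\dim\mathcal K\le e:=k(k+1)/2$.

Now take any formulation, and let $\mathcal S_z$ be the part of $\mathcal S$ obtained from a fixed integer vector $z$. It is a projection of the tame set
$$\{(X,Y):\ Y\in\mathcal Y,\ (X,w,z,Y)\in\mathcal F\text{ for some }w\},$$
whose fibers over $Y$ are convex subsets of $\mathcal S$. By Fact 2, $\dim\mathcal S_z\le\dim\mathcal Y+e$.

Let $\pi(X)\in\mathbb R^N$ list the entries in the first $k$ rows or the first $k$ columns of $X$, counting symmetric entries once in the semidefinite case. In both cases, $N=e+k(n-k)$. If the leading $k\times k$ block $X_{11}$ is invertible, setting $X_{22}=X_{21}X_{11}^{-1}X_{12}$ completes these entries to a matrix of rank $k$. This matrix lies in $\mathcal S$ when $X_{11}$ is near a small positive multiple of the identity and $X_{12},X_{21}$ are near zero. Hence $\pi(\mathcal S)$ contains an open set.

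There are countably many $z$. By Baire's theorem, some $\pi(\mathcal S_z)$ is not nowhere dense. By Fact 2, $N\le\dim\mathcal S_z\le\dim\mathcal Y+e$, which is (4). ∎

**Remark 1.** Some regularity assumption is necessary. The rank-one $2\times2$ projections form a circle, and any nonempty compact $\mathcal S$ is the image of a Cantor subset of this circle under a continuous map $\varphi$. Since every point of a circle is extreme, the compact convex set $\mathrm{Conv}\{(\varphi(Y),Y)\}$ would then model $\mathcal S$.

### 2.2. A Matching Formulation

A rank constraint supplies scalars by which any number of variables can be multiplied. Indeed, for $\Theta\in\mathbb R^{(p-r)\times r}$,

$$W=\begin{pmatrix}I_r&U\\ \Theta&V\end{pmatrix}\ \text{ has rank at most } r\iff V=\Theta U. \tag{5}$$

If a column of $U$ is $x$ times the $j$th unit vector, then the corresponding column of $V$ contains $\Theta_{ij}x$. This proves the following lemma.

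**Lemma 1.** *One rank-$r$ constraint on a matrix $W$ with $p$ rows, together with linear equations, provides $r(p-r)$ unrestricted scalars, called* multipliers*, and any finite list of products of a multiplier with an affine expression in the variables. Each product uses one column. If the multipliers and the expressions take integer values, then $W$ is integer.*

Under (4), there may be no multiplier to spare for selecting a row basis of $X$. The next lemma extracts a binary choice from a multiplier while leaving it a full interval of values.

**Lemma 2.** *For real $\theta,x,y$, consider the following system in $x_1,\dots,x_4\ge0$:*
$$x=x_1-x_2+x_3-x_4,\qquad y=x_1-x_2,\qquad \theta x_l\ge x_l\ \ (l=1,2),\qquad \theta x_l\le-x_l\ \ (l=3,4).$$
*If $|\theta|<1$, it forces $x=0$. If $|\theta|\ge1$, it is solvable exactly when $y=\beta x$, where $\beta=1$ for $\theta\ge1$ and $\beta=0$ for $\theta\le-1$.*

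*Proof of Lemma 2.* The inequalities for $l=1,2$ are vacuous if $\theta\ge1$, and force $x_1=x_2=0$ otherwise. Those for $l=3,4$ are vacuous if $\theta\le-1$, and force $x_3=x_4=0$ otherwise. ∎

*Proof of sufficiency in Theorem 1.* By adding a bound on each $\mathrm{tr}(Y_i)$, we may assume that $d(p_i,r_i)=r_i(p_i-r_i)$. Then (1), (4) and Lemma 1 provide multipliers $\theta_1,\dots,\theta_d$, where $d=k(n-k)\ge n-1$.

Impose the system of Lemma 2 with $x=1$ for each multiplier, so that $|\theta_i|\ge1$. Let $\beta_i$ be the associated bit, and put $\zeta_i=\theta_i+2-4\beta_i$. By Lemma 2, any product $\beta_ix$ or $\zeta_ix$ costs $O(1)$ columns and linear constraints. The pair $(\beta_i,\zeta_i)$ can take any value in $\{0,1\}\times[-1,1]$, through $\theta_i=\zeta_i-2+4\beta_i$.

Arrange the $\zeta_i$ into a matrix $Z\in\mathbb R^{(n-k)\times k}$. Let $\Pi_i$ be the permutation matrix that moves row $i$ to the bottom and shifts the later rows up. Impose

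$$X^{(n)}=X,\qquad X^{(i)}=X^{(i+1)}+\beta_i(\Pi_i-I)X^{(i+1)}\quad(i\in[n-1]),\qquad X^{(1)}=\begin{pmatrix}T\\ ZT\end{pmatrix}, \tag{6}$$

where $T\in\mathbb R^{k\times m}$ is a variable. This takes $O(n^2m)$ products. In any solution, $X^{(1)}$ is a row permutation of $X$, so $\mathrm{Rank}(X)\le k$.

Conversely, let $\mathrm{Rank}(X)\le k$, and write $X=GH$ with $G\in\mathbb R^{n\times k}$ of full column rank. Choose a set $\mathcal I$ of $k$ rows that maximizes $|\det G_{\mathcal I}|$. By Cramer's rule, every row of $G$ is a combination of these rows with coefficients in $[-1,1]$. The same therefore holds for $X$.

Set $\beta_i=1$ exactly when $i\notin\mathcal I$. By downward induction on $i$, the first $i-1$ rows of $X^{(i)}$ are those of $X$, and among its remaining rows those that came from $\mathcal I$ appear first. Thus the top $k$ rows of $X^{(1)}$ are the rows in $\mathcal I$, and (6) holds for some $Z$ with entries in $[-1,1]$. ∎

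**Remark 2.** For a projection $Y$, the equation $W=YW$ holds exactly when $\begin{pmatrix}Y&W\\W^\top&\Gamma\end{pmatrix}\succeq0$ for some $\Gamma$. The formulation can therefore be written with jointly convex constraints. One may also append the semidefinite relaxation of BCP, with its $n\times n$ matrix as a continuous variable, so the root bound need not weaken.

## 3. Integer Matrices and the Onset of Undecidability

The dimension count says nothing about integer matrices, which form a countable set. In this section, we show that the obstruction there is computability.

**Theorem 2.** *Let $1\le k<n$.*

1. *If $n=2$, the linear case of Problem (3) is decidable, with $m$ part of the input.*
2. *If $n\ge3$, the linear case is undecidable for every fixed $m\ge m_0$, where $m_0$ depends only on $k$.*
3. *If $n=2$, the second-order cone case is undecidable for every sufficiently large fixed $m$.*

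We prove part 1 in Section 4. Parts 2 and 3 follow from Fact 3 and the next lemma, after padding with zero columns. Define
$$\mathcal P_q=\{(x,y)\in\mathbb N^q\times\mathbb N^{q\times q}:\ y_{ij}=x_ix_j\ \text{ for all } i,j\in[q]\}.$$

**Lemma 3.** *The set $\mathcal P_q$ is a coordinate projection of $\{W\in\mathcal C\cap\mathbb Z^{n\times m}:\mathrm{Rank}(W)\le k\}$, for some $\mathcal C$ and some $m$ depending only on $q$ and $k$, in each of the following cases:*

*(a) $n\ge3$, $1\le k<n$, and $\mathcal C$ is linear;*

*(b) $n=2$, $k=1$, and $\mathcal C$ is second-order conic.*

*Proof of Lemma 3.* For (a), we have $k(n-k)\ge2$, so Lemma 1 gives two integer multipliers $s,t$. Using repeated multiplication by $s$, impose
$$0\le x_i\le s-1,\qquad 0\le y_{ij}\le s^2-1,\qquad t=\sum_{i=1}^q x_is^{2i},\qquad tx_j=\sum_{i=1}^q y_{ij}s^{2i}.$$
Since $x_ix_j<s^2$, uniqueness of digits in base $s^2$ gives $y_{ij}=x_ix_j$. Conversely, any point of $\mathcal P_q$ extends to a solution once $s>\max_i x_i$. Part (b) is deferred to Appendix A.1. ∎

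**Corollary 2.** *Let $n\ge3$, $1\le k<n$ and $m\ge m_0$. The smallest order of a pure integer formulation of $\{X\in\mathbb Z^{n\times m}:\mathrm{Rank}(X)\le k\}$ is three in the linear case and two in the second-order cone case.*

*Proof of Corollary 2.* Write each entry of $X$ as a difference of natural numbers, and introduce a variable for each monomial of degree at most $k+1$ in them. The vanishing of the minors of order $k+1$ becomes a system of linear equations on some $\mathcal P_q$. Lemma 3, applied with three rows or two rows and rank one, gives the upper bounds.

A formulation of smaller order would reduce the undecidable problem in Theorem 2(2) to one of two problems: the linear two-row problem, or an integer feasibility problem over a convex semialgebraic set. These are decidable by Theorem 2(1) and Fact 4. ∎

**Remark 3.** Two rows already express hard arithmetic. An integer $2\times e$ matrix with $X_{1,j+1}=X_{2,j}$ has rank at most one exactly when its entries are $ga^e,ga^{e-1}b,\dots,gb^e$ for integers $g,a,b$. For any integer binary form $F$ of degree $e$, one linear equation therefore expresses $|F(a,b)|=1$. With $e=2$ and a sign constraint, we obtain the equations $a^2-Db^2=-1$, whose least solutions can have exponentially many digits (Lagarias 1980). Thus the polynomial bound on solution size for one integer parameter fails here.

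## 4. A Decision Procedure for Two Rows

We now prove Theorem 2(1). An integer $2\times m$ matrix has rank at most one exactly when its rows are $av^\top$ and $bv^\top$, with $a,b\in\mathbb Z$ and $v\in\mathbb Z^m$. It therefore suffices to treat systems

$$Q(a,b)\,v+s=c,\qquad s_j\ge0\ \ (j\in\mathcal J),\qquad s_j=0\ \ (j\notin\mathcal J),\qquad v\in\mathbb Z^m, \tag{7}$$

where $Q(a,b)=aA+bB$, and $A,B,c$ are integer. Call $(a,b)\in\mathbb Z^2$ *feasible* if (7) has a solution. A common factor of $a$ and $b$ can be moved into $v$. Hence, if any pair is feasible, some coprime pair is.

Our strategy is to confine the feasible coprime pairs to finitely many curves, and then to search each curve.

### 4.1. Thin Sets and Systems of Equations

A *form* is a homogeneous polynomial in $\mathbb Z[a,b]$. Every minor of $Q$ or of $(Q\mid c)$ is a form. Divisibility and irreducibility of forms are meant over $\mathbb Q$. We normalize greatest common divisors of forms to have content one, so that the quotients have integer coefficients by Gauss's lemma. A *sector* is a nonempty open convex cone in $\mathbb R^2$.

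A set of pairs is *thin* if it lies in finitely many curves $F(a,b)=h$, with $F$ an irreducible nonconstant form and $h\in\mathbb Z$. Whenever we call a set thin, the curves can be computed from the data. The zero set of a nonzero form is thin. So is $\{|G(a,b)|\le R\}$ for a nonconstant form $G$, because some irreducible factor of $G$ then has absolute value at most $R$.

The next lemma is the classical step that reduces integer points on rational curves to Thue equations.

**Lemma 4.**

*(a) If the nonzero forms $G_1,\dots,G_l$ have no common nonconstant factor, one can compute an integer $R\ge1$ such that $\gcd_i G_i(a,b)$ divides $R$ for all coprime $(a,b)$.*

*(b) If a nonzero form $G$ does not divide a form $P$, then the coprime pairs for which $G(a,b)$ divides $P(a,b)$ form a thin set.*

*Proof of Lemma 4.* For (a), apply Bézout's identity to the polynomials $G_i(1,\theta)$, clear denominators and homogenize. This shows that $R_1a^N$ lies in the ideal of $\mathbb Z[a,b]$ generated by the $G_i$, for some $R_1\ge1$ and $N$. By symmetry, so does some $R_2b^{N'}$. Take $R=R_1R_2$.

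For (b), let $H=\gcd(G,P)$. At such a pair, either $H(a,b)=0$ or $(G/H)(a,b)$ divides $(P/H)(a,b)$. In the second case, (a) bounds $|(G/H)(a,b)|$, and $G/H$ is nonconstant. ∎

**Lemma 5.** *Suppose that $\mathcal J=\emptyset$. One can either compute a thin set containing all feasible coprime pairs, or certify that every sector contains a feasible pair.*

*Proof of Lemma 5.* Let $\rho$ be the rank of $Q$ over the field $\mathbb Q(a,b)$. If $\rho=0$, either every pair is feasible or none is, so assume $\rho\ge1$. Every minor of $(Q\mid c)$ of order $\rho+1$ vanishes at each feasible pair. If one of these minors is a nonzero form, we are done. Assume that none is.

Let $G$ be the greatest common divisor of the minors of $Q$ of order $\rho$. At a feasible pair, $c$ is an integer combination of the columns of $Q(a,b)$, so $G(a,b)$ divides every minor of $(Q(a,b)\mid c)$ of order $\rho$. If $G$ fails to divide one of these minors as a form, Lemma 4(b) applies.

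Otherwise, write the nonzero minors of order $\rho$ as $GG_i$ for $Q$, and as $GP_j$ for $(Q\mid c)$. Obtain $R$ from Lemma 4(a) for the $G_i$. At a coprime pair with $G(a,b)\ne0$, both matrices have rank $\rho$. By Fact 5, this pair is feasible exactly when

$$\gcd\big(R,G_1(a,b),G_2(a,b),\dots\big)\ \text{ divides every } P_j(a,b). \tag{8}$$

Condition (8) depends only on $(a,b)$ modulo $R$. Test it on all residue classes with $\gcd(a,b,R)=1$. If it always fails, every feasible coprime pair is a zero of $G$.

If it holds on one class, choose a coprime representative $(a_0,b_0)$ of that class. Given a sector, shrink it to avoid the zeros of $G$, and choose an integer point $(a_1,b_1)$ in it with $\Delta=|a_0b_1-a_1b_0|\ne0$. For large $j$, the pair
$$(a,b)=(a_0,b_0)+jR\Delta\,(a_1,b_1)$$
lies in the sector and satisfies (8). A common divisor of $a$ and $b$ divides $ab_1-a_1b=\pm\Delta$, and hence divides $a_0$ and $b_0$. The pair is therefore coprime and feasible. ∎

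### 4.2. Removing the Inequalities

We next show that the inequalities are either irrelevant, or bound a slack variable, or force a divisibility. The homogeneity of $Q$ makes the bound on the slack independent of $(a,b)$.

**Proposition 1.** *There is an algorithm that, given (7), either certifies that a feasible pair exists or computes a thin set containing all feasible coprime pairs.*

*Proof of Proposition 1.* We use induction on $|\mathcal J|$, with Lemma 5 as the base case.

The coordinate axes and the real zero lines of the nonzero minors of $Q$ cut the plane into finitely many sectors. The integer pairs on these lines form a thin set. It therefore suffices to treat the pairs in one sector $\Sigma$, on which every minor of $Q$ has constant sign.

By Motzkin's transposition theorem, exactly one of the following holds at each point of $\Sigma$:

- **(I)** There is a $w$ with $(Qw)_j<0$ for $j\in\mathcal J$ and $(Qw)_j=0$ for $j\notin\mathcal J$.
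- **(II)** There is a $y$ with $y^\top Q=0$, $y_{\mathcal J}\ge0$ and $y_{\mathcal J}\ne0$.

Suppose that (II) holds at some point of $\Sigma$. Every vector of a subspace is a sum of vectors of minimal support that agree with it in sign. We may therefore assume that the support of $y$ is a minimal dependent set of rows, say of size $e+1$. These rows have rank $e$, and we choose $e$ columns on which they retain this rank. By Cramer's rule, $y$ is a positive multiple of the vector of suitably signed $e\times e$ minors of this submatrix, with the empty minor equal to $1$.

Regard these minors as forms of degree $e$, and call the resulting vector $y(a,b)$. Each entry of $y(a,b)^\top Q(a,b)$ is zero or, up to sign, a minor of $Q$. It vanishes at a point of $\Sigma$, so it vanishes identically. The signs of the entries of $y(a,b)$ are constant on $\Sigma$. Hence $y(a,b)$ witnesses (II) throughout $\Sigma$.

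Consequently, the same alternative holds on all of $\Sigma$. We can identify it, and find $y(a,b)$ in case (II), by examining one rational point of $\Sigma$.

*Case (I).* At an integer pair in $\Sigma$, the vector $w$ can be chosen integer. Adding a large multiple of $w$ to an integer solution of the equality rows satisfies all the inequalities. Thus the pair is feasible exactly when it is feasible for the equality rows alone. Lemma 5 either certifies a feasible pair in $\Sigma$ or supplies the required thin set.

*Case (II).* Every solution of (7) satisfies

$$\sum_{j\in\mathcal J}y_j(a,b)\,s_j=P(a,b),\qquad\text{where } P=y^\top c. \tag{9}$$

The form $P$ is zero or has degree $e$. Let $G$ be the greatest common divisor of the $y_j$ with $j\in\mathcal J$. It has no zero in $\Sigma$. The slacks are integers, so $G(a,b)$ divides $P(a,b)$ at every feasible pair. If $G$ does not divide $P$, Lemma 4(b) supplies the thin set.

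Otherwise, put $\tilde y_j=y_j/G$ for $j\in\mathcal J$, and $\tilde P=P/G$. Those of these forms that are nonzero have a common degree, and the $\tilde y_j$ have no common zero on the unit circle. By compactness and homogeneity, there is an integer $K$ such that
$$|\tilde P|\le K\sum_{j\in\mathcal J}|\tilde y_j|\qquad\text{on }\mathbb R^2.$$
We can find $K$ by testing successive integers with Tarski's decision procedure. On $\Sigma$, the nonzero $\tilde y_j$ all have the same sign, so (9) gives $\sum_j|\tilde y_j|s_j=|\tilde P|$. Hence $\min_{j\in\mathcal J}s_j\le K$.

For each $j\in\mathcal J$ and each $\sigma\in\{0,\dots,K\}$, form the system in which $j$ is removed from $\mathcal J$ and $c_j$ is replaced by $c_j-\sigma$. Every feasible pair in $\Sigma$ is feasible for one of these systems. Every feasible pair of one of these systems is feasible for (7). Applying the induction hypothesis to each of them completes the proof. ∎

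### 4.3. Searching the Remaining Curves

The only curves not handled by standard results are hyperbolas. We treat them with finite automata (proof deferred to Appendix A.2).

**Lemma 6.** *Given (7), an irreducible indefinite quadratic form $F$ and an integer $h\ne0$, one can decide whether some feasible pair satisfies $F(a,b)=h$.*

*Proof of Theorem 2(1).* By Proposition 1, it suffices to decide whether a given curve $F(a,b)=h$, with $F$ irreducible, contains a feasible pair. For a fixed pair, (7) is an integer linear program. There are four cases.

- If $F$ is linear, its integer points, if any, are $(a_0,b_0)+t(a_1,b_1)$ for $t\in\mathbb Z$. Apply Fact 6.
- If $\deg F\ge2$ and $h=0$, or if $F$ is a definite quadratic form, there are finitely many integer points and we can list them.
- If $\deg F\ge3$ and $h\ne0$, we can list the integer points by Fact 7.
- In the remaining case, apply Lemma 6. ∎

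## 5. Conclusion

We have determined how far the projection matrix in a mixed-projection formulation can be reduced. For real matrices and tame constraints, its $k(n-k)$ degrees of freedom can be redistributed among projection matrices of any shape, but none can be removed. For integer matrices under linear constraints, three rows model every rank constraint, while two rows remain decidable.

These results concern exact formulations and computability. We give no running-time bound for the two-row procedure, and we do not claim that the smaller formulations solve faster. Both questions merit further study.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 3(b)

Let $N=3q+4$. Lemma 1 gives one integer multiplier $t$. We require $t\ge4^N$, and write $\tau=t^{1/N}\ge4$.

We first obtain multiplication by powers of $\tau$. For a nonnegative integer variable $z$, introduce real variables $w_0,\dots,w_{2N}\ge0$ with
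$$w_0=z,\qquad w_N=tz,\qquad w_{2N}=t^2z,\qquad w_l^2\le w_{l-1}w_{l+1}\quad(0<l<2N).$$
The last inequalities are second-order cone constraints. If $z=0$, they force every $w_l$ to vanish. If $z>0$, every $w_l$ is positive. The sequence $\log w_l$ is then convex and meets its chord at the midpoint, so it is affine. In both cases, the unique solution is $w_l=\tau^lz$.

Now take nonnegative integer variables $x_0,\dots,x_q$ and $y_{ij}$, for $0\le i\le q$ and $j\in[q]$. Impose $x_j\le\tau$ and $y_{ij}\le\tau^2$ for $i,j\in[q]$, together with

$$\Big|\tau-\sum_{i=0}^qx_i\tau^{-3i}\Big|\le\tau^{-3q-2},\qquad \Big|\tau x_j-\sum_{i=0}^qy_{ij}\tau^{-3i}\Big|\le\tau^{-3q-1}\quad(j\in[q]). \tag{10}$$

After multiplication by $\tau^{3q+2}$, these constraints are linear in the quantities $\tau^lz$, with $z\in\{1,x_i,y_{ij}\}$ and $0\le l\le2N$.

Fix a solution and an index $j$, and put $e_i=y_{ij}-x_ix_j$. Multiplying the first inequality in (10) by $x_j\le\tau$ and combining it with the second gives
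$$\Big|\sum_{i=0}^qe_i\tau^{-3i}\Big|\le2\tau^{-3q-1}\le\tfrac12\tau^{-3q}.$$
The $e_i$ are integers, and $|e_i|\le\tau^2$ for $i\ge1$. If $i$ were the least index with $e_i\ne0$, the left side would be at least
$$\tau^{-3i}\Big(1-\frac{\tau^2}{\tau^3-1}\Big)\ge\frac{47}{63}\,\tau^{-3q},$$
a contradiction. Hence $y_{ij}=x_ix_j$.

Conversely, fix $x_1,\dots,x_q\in\mathbb N$, and let $\phi(u)=u-\sum_{i=1}^qx_iu^{-3i}$. As $u\to\infty$, we have $\phi(u)\to\infty$ and $\phi'(u)\to1$. For a large integer $x_0$, choose $u>0$ with $\phi(u)=x_0$, and set $t=\lceil u^N\rceil$. Then $0\le\tau-u\le u^{1-N}$, so $|\phi(\tau)-x_0|=O(\tau^{-3q-3})$. For $x_0$ large enough, the first inequality in (10) holds and $x_j\le\tau$ for $j\in[q]$. Setting $y_{ij}=x_ix_j$ satisfies the remaining constraints. ∎

### A.2. Proof of Lemma 6

We write the unknowns in the base given by a Pell unit. The automaton in Step 4 is standard for such bases (Frougny 1992), and the idea of folding an expansion comes from Frougny and Sakarovitch (1999).

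*Step 1: Parametrizing the curve.* Write $F=f_0a^2+f_1ab+f_2b^2$. Then $f_0\ne0$, and $D=f_1^2-4f_0f_2$ is a positive nonsquare. Let $\mathcal O=\mathbb Z[\sqrt D]$, with conjugation $\xi\mapsto\bar\xi$. The points $(\xi,\bar\xi)$ form a lattice in $\mathbb R^2$, so any bound on both $|\xi|$ and $|\bar\xi|$ leaves finitely many $\xi$.

The map $(a,b)\mapsto\xi=2f_0a+f_1b+b\sqrt D$ identifies $\mathbb Z^2$ with a subgroup $\Lambda$ satisfying $2f_0\mathcal O\subseteq\Lambda\subseteq\mathcal O$. The curve becomes $\xi\bar\xi=4f_0h$.

Taking a power of a nontrivial solution of Pell's equation, compute $\varepsilon\in\mathcal O$ with
$$\varepsilon\ge2,\qquad \bar\varepsilon=\varepsilon^{-1},\qquad \varepsilon\equiv1\pmod{2f_0\mathcal O}.$$
Multiplication by $\varepsilon^{\pm1}$ preserves both $\Lambda$ and the curve. The integer points of the curve are therefore the numbers $\xi_0\varepsilon^{\pm2t}$ with $t\in\mathbb N$, where $\xi_0$ ranges over the finitely many points with $1\le|\xi_0|<\varepsilon^2$.

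We check $t=0$ directly. Each of $a$ and $b$ has the form $\alpha\xi+\bar\alpha\bar\xi$ for a fixed $\alpha\in\mathbb Q(\sqrt D)$. After clearing denominators and splitting equations into inequalities, we are left with finitely many questions of the following type. Given a matrix $H$ over $\mathcal O$ and an integer vector $c$, are there $t\ge1$ and $v\in\mathbb Z^m$ with

$$(\varepsilon^{2t}H+\varepsilon^{-2t}\bar H)\,v\le c\,? \tag{11}$$

The matrix in (11) is integer, with entries $O(\varepsilon^{2t})$. By Fact 8, we can compute an integer $T\ge1$, independent of $t$, such that it suffices to consider $\|v\|_\infty\le\varepsilon^{2Tt}$.

*Step 2: Digits.* Let $\mathcal D$ be the finite set of $\delta\in\mathcal O$ with $|\delta|,|\bar\delta|\le(1+\varepsilon)\sqrt D$. We claim that, for $N\ge1$, every integer $u$ with $|u|\le\varepsilon^N$ has an expansion
$$u=\sum_{i=-N}^{N-1}\delta_i\varepsilon^i,\qquad\delta_i\in\mathcal D.$$

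Every point of $\mathbb R^2$ is within $\sqrt D$ of the lattice in the maximum norm. So there are $\kappa_i\in\mathcal O$ with $|\kappa_i-u\varepsilon^{-i}|\le\sqrt D$ and $|\bar\kappa_i|\le\sqrt D$. We may take $\kappa_{-N}=u\varepsilon^N$ and $\kappa_N=0$. The digits $\delta_i=\kappa_i-\varepsilon\kappa_{i+1}$ lie in $\mathcal D$, and the sum telescopes to $u$.

Conversely, any such sum lies in $\mathcal O$, and it is an integer exactly when it equals its conjugate.

*Step 3: Folding.* For a word $\omega=\omega_0\cdots\omega_{t-1}$ with letters in $\mathcal O$, let $[\omega]=\sum_i\omega_i\varepsilon^i$, and let $\omega^{\mathrm R}$ be its reversal. Sums, scalar multiples and conjugates of words are taken letter by letter.

Cut the expansion of each $v_l$, with $N=2Tt$, into $4T$ blocks $\omega^{l,j}$ of length $t$. Since $\bar\varepsilon=\varepsilon^{-1}$,
$$v_l=\sum_{j=-2T}^{2T-1}\varepsilon^{jt}\,[\omega^{l,j}],\qquad \bar v_l=\sum_{j=-2T}^{2T-1}\varepsilon^{jt}\,\big[\varepsilon\,(\bar\omega^{\,l,-1-j})^{\mathrm R}\big].$$
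Blocks outside this range are zero. Represent the constant $1$ by the block $\omega^{0,0}=10\cdots0$, with all other blocks $\omega^{0,j}$ zero.

Each row of (11), and each integrality condition $\pm(v_l-\bar v_l)\ge0$, now takes the form

$$\sum_{j=-2T-2}^{2T+1}\varepsilon^{jt}\,[\chi^j]\ge0. \tag{12}$$

For row $i$ and for the integrality of $v_l$, respectively, the blocks are
$$\chi^j=c_i\,\omega^{0,j}-\sum_{l=1}^m\big(H_{il}\,\omega^{l,j-2}+\bar H_{il}\,\omega^{l,j+2}\big),\qquad \chi^j=\pm\Big(\omega^{l,j}-\varepsilon\,(\bar\omega^{\,l,-1-j})^{\mathrm R}\Big).$$

Write all the blocks $\omega^{l,j}$ on parallel tracks, reversing those with odd $j$. This gives one word $\Omega$ of length $t$, over a finite alphabet that does not depend on $t$. The indices $j\pm2$ have the same parity as $j$, while $-1-j$ has the opposite parity. Hence $\chi^j$ for even $j$, and $(\chi^j)^{\mathrm R}$ for odd $j$, is the image of $\Omega$ under a fixed letter-to-letter map.

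*Step 4: Recognizing signs.* Let $C$ bound the absolute values of all possible letters of the $\chi^j$ and of their conjugates. Read the digits of (12) from the most significant to the least. Start from $\eta=0$, and update $\eta\leftarrow\varepsilon\eta+\delta$ on reading $\delta$. The final $\eta$ has the sign of the left side of (12).

Throughout, $|\bar\eta|\le C/(1-\varepsilon^{-1})\le2C$. Once $|\eta|>C$, every later value has the same sign and also exceeds $C$ in absolute value, because $\varepsilon\ge2$. It therefore suffices to store $\eta$ while $|\eta|\le C$, and only its sign afterwards. This is a finite automaton.

Fix the states of this automaton at the boundaries between blocks. There are finitely many choices, since the number of blocks does not depend on $t$. The requirement that $\chi^j$ leads from one prescribed state to the next is a regular condition on $\Omega$, because regular languages are effectively closed under reversal and under inverse letter-to-letter maps. The conditions on the blocks $\omega^{0,j}$ are also regular.

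Taking finite unions and intersections, we construct an automaton that accepts exactly the words $\Omega$ encoding integer solutions of (11) with $t=|\Omega|$. By Steps 1 and 2, (11) is solvable for some $t\ge1$ if and only if this automaton accepts a nonempty word. This is decidable. ∎

## Appendix B. A Collection of Published Results

**Fact 1** (Flanders 1962). If $n\le m$, a linear space of real $n\times m$ matrices of rank at most $k$ has dimension at most $km$.

**Fact 2** (Wilkie 1996; van den Dries 1998, Chapter 4). The real exponential field is o-minimal. Consequently, tame sets have a dimension that is monotone under inclusion, agrees with the usual one on semialgebraic sets, and does not increase under projection. A tame set whose fibers over a tame base $\mathcal B$ have dimension at most $e$ has dimension at most $\dim\mathcal B+e$. A tame subset of $\mathbb R^N$ of dimension less than $N$ is nowhere dense.

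**Fact 3** (Matiyasevich 1993). Every recursively enumerable subset of $\mathbb N$ is Diophantine. Applying this to a nonrecursive set, and introducing a variable for each monomial, gives a fixed $q$ for which it is undecidable whether a system of integer linear equations has a solution in $\mathcal P_q$.

**Fact 4** (Khachiyan and Porkolab 2000). It is decidable whether a convex set, given by a first-order formula over the ordered field of reals with integer coefficients, contains an integer point.

**Fact 5** (Smith 1861). For integer $Q\ne0$ and $c$, the system $Qv=c$ has an integer solution if and only if $Q$ and $(Q\mid c)$ have the same rank $\rho$ and the same greatest common divisor of their minors of order $\rho$.

**Fact 6** (Mansutti and Starchak 2025, Theorem 3). Given $A(t)$ and $c(t)$ with entries in $\mathbb Z[t]$, it is decidable whether $A(t)v\le c(t)$ holds for some integer $t$ and integer vector $v$.

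**Fact 7** (Baker 1968). If $F$ is an irreducible form of degree at least three and $h\ne0$, the integer solutions of $F(a,b)=h$ satisfy a bound computable from $F$ and $h$.

**Fact 8** (Schrijver 1986, Theorem 17.1). If a system $Av\le c$ with integer data and $m$ variables has an integer solution, it has one with $\|v\|_\infty\le(m+1)\Delta$, where $\Delta$ is the largest absolute value of a minor of $(A\mid c)$.
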